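# Collusion through Spurious Unit Roots: Opponent-Unaware Learning without a Common Calendar

Claude

*Autonomous unpublished manuscript*

## Abstract

Chu, Gao and Zhang (2026) proved that players who are unaware of one another, and who each run a single-agent least-squares controller, learn the Nash equilibrium of a stable linear-quadratic stochastic game. Their players retrain at nearly the same dates. We show that the conclusion is reversed when retraining dates are staggered. In a class of Cournot markets with sticky prices and small noise, all firms but one come to believe that the price is a random walk. They restrict output, and the remaining firm best responds. This happens with high probability, for almost every market in the class and almost every initial profile, although every firm estimates its own price impact correctly. Without demand shocks, play converges to this explicit non-Nash profile. With shocks of size $\sigma$, it stays there until a date of order $\exp(\sigma^{-c})$. Publishing aggregate output does not change the result. There are large markets in which the same algorithm yields nearly the competitive price on a common calendar and nearly the cartel price on staggered calendars.

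## 1 Introduction

Firms often delegate production and pricing to algorithms that were designed for a single decision maker. Such an algorithm fits a model to the firm's own data, optimizes, experiments a little, and is retrained from time to time. It does not represent competitors, so it is radically uncoupled in the sense of Foster and Young (2006). Simulations show that independent learners can reach supra-competitive outcomes (Calvano et al., 2020; Abada and Lambin, 2023). It is therefore important to know when they reach a Nash equilibrium.

For games with a continuous state, Chu, Gao and Zhang (2026), henceforth CGZ, gave a positive answer. In a linear-quadratic (LQ) game, fixed linear policies of the rivals are absorbed into the dynamics that a player estimates. Each retraining is then a noisy best response, and play converges if the best-response map contracts.

This argument needs the rivals' policies to be fixed over nearly all of a player's sample. In CGZ, the $k$-th epoch has length of order $\lambda^k$, while the players' $k$-th update dates differ by $O(k)$. Players who do not know of each other's existence have no reason to share a calendar in this way. We ask what the same algorithm does when they do not.

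### 1.1 A Motivating Example: Ten Firms and Two Calendars

Consider ten nearly identical firms in the sticky-price market of Fershtman and Kamien (1987), as formulated in Section 2. Take stickiness $s=0.2$, demand slope $b=0.08$ and discount factor $\rho=0.8$. Normalize the demand intercept minus the unit cost to $a-c=1$. The formulas of Section 5 give the following steady states.

| | Price minus $c$ | Average profit |
|---|---|---|
| Common calendar (Nash equilibrium) | 0.573 | 0.163 |
| Staggered calendars | 0.628 | 0.183 |
| Joint profit maximum | 0.692 | 0.192 |

Changing only the retraining dates gives the industry about two thirds of the gain from a cartel.

The reason is that a rival's update shifts the mean price in the middle of a firm's sample. An autoregression fitted across a shift that is large relative to the noise has a root close to one. The firm concludes that any fall in price that it causes will be permanent, and it produces less. One might expect the error to fade as policies settle down. It does not, because smaller shifts change the fitted root, and these changes generate new shifts.

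### 1.2 Our Contributions

- We determine the outcome of the CGZ algorithm on staggered calendars (Theorem 1). It is an explicit profile in which all firms but one hold unit-root beliefs. It does not depend on the initial policies or on the order of updates, and it is never a Nash equilibrium. The result allows any number of firms, and it includes markets where the Nash equilibrium is unique and globally stable. It also covers the variant with published aggregate output that CGZ propose for speeding up convergence.

  The main difficulty is that the shifts that sustain the false belief tend to zero with the noise. We prove that they do so more slowly than the noise, through a feedback between the one firm that learns the true dynamics and the others.

- We derive the consequences for the market (Proposition 1). With similar firms the price exceeds the Nash price, and under an explicit condition every firm earns more. Along a sequence of large markets, the Nash price tends to the competitive price while the price learned on staggered calendars tends to the cartel price.

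We use the word collusion for the outcome. No firm intends it or makes threats.

### 1.3 Related Work

**Learning in LQ games.** The model, the algorithm and the noisy best-response interpretation are due to CGZ, who build on the single-agent analysis of Simchowitz and Foster (2020). Our calendars lie outside their Condition 1, so our result does not conflict with their theorem. Their examples of non-convergence are numerical and violate their stability assumptions.

**Misspecified learning in oligopoly.** In repeated games, sellers who omit their rivals from a demand regression can reach many limits (Cooper et al., 2015). Baek et al. (2026) prove that prices are supra-competitive in a fluid limit when exploration stops. Wu and Zeevi (2026) obtain Nash convergence under persistent exploration, and a continuum of candidate limits when it decays. Correlated experiments and unequal response times can also raise prices; see Hansen et al. (2021) and the account in Baek et al. (2026, Section 1.2). The channel in this literature is a biased estimate of the effect of one's own action. Here that estimate is accurate. The bias is in the persistence of the state, which a static demand model does not contain.

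**Timing and collusion.** Conjeaud et al. (2026) find that collusion between learners that do not observe each other disappears when updates are asynchronous. Here asynchrony has the opposite effect. Unequal pricing frequencies soften competition in Brown and MacKay (2023), but their firms observe rivals and react to them deliberately.

**Spurious unit roots.** That a shift in mean mimics a unit root is due to Perron (1990). Unit-root beliefs in macroeconomic learning models appear in Sargent (1999) and Branch and Evans (2011). In our setting the shifts are the other learners' updates. We use a small random perturbation to avoid cancellations in an unstable recursion, an idea familiar from random dynamical systems (Blumenthal et al., 2017).

**Notation.** We write $\|\cdot\|$ for the maximum norm. The relation $x\lesssim y$ means $x\le Cy$, and $x\asymp y$ means $x\lesssim y\lesssim x$. Positive constants $c,C$ may depend on all primitives and initial conditions, except for the noise level $\sigma$ and the time scale $\tau$. They do not depend on the epoch or the horizon.

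Section 2 gives the model, and Section 3 defines the two candidate limits. Section 4 states the main theorem, and Section 5 applies it. Section 6 outlines the proof, and Section 7 concludes. Complete proofs are in the appendices.

## 2 Problem Formulation

### 2.1 Setup of the Market

There are $M\ge2$ firms. The price follows

$$p_{t+1}=sp_t+(1-s)\Big(a-b\sum_m q^m_t\Big)+\sigma\omega_t,\tag{1}$$

where $s\in[0,1)$, $b>0$ and $\sigma\ge0$. Firm $m$ maximizes

$$\mathbb E\sum_{t\ge0}\rho^t\Big(p_{t+1}-c_m-\tfrac12\gamma_mq^m_t\Big)q^m_t,\tag{2}$$

where $\rho\in(0,1)$ and $\gamma_m>0$. This is an LQ game in the class of CGZ, whose Cournot application has $\gamma_m=1$. Put $\beta=(1-s)b$ and $\beta_m=\beta/\gamma_m$.

**Assumption 1.**

(i) $\bar A:=s+\sum_m\beta_m<1$.

(ii) $\beta_m<(1-\rho)/3$ for every $m$.

(iii) $3(c_{\max}-c_{\min})<a-c_{\min}$, where $c_{\max}=\max_mc_m$ and $c_{\min}=\min_mc_m$.

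Part (i) is the state-stability assumption of CGZ for the policy set below. Part (ii) keeps a firm's problem well posed under a unit-root belief. Part (iii) keeps all firms active.

We describe an affine policy by its impact on the price:

$$\beta q^m=\phi_m(p)=x_m(p-c_m)+g_m,\qquad \theta_m=(x_m,g_m),\qquad |x_m|\le\beta_m.\tag{3}$$

Under a profile $\theta$, the price satisfies $p_{t+1}=p_t-R(p_t-\mu)+\text{noise}$, where

$$R(\theta)=1-s+\sum_mx_m,\qquad \mu(\theta)=\frac{(1-s)a+\sum_m(x_mc_m-g_m)}{R(\theta)}.\tag{4}$$

Thus $\mu$ is the mean price, and $|1-R|\le\bar A$. If one firm changes its policy from $\phi$ to $\phi^+$, the mean price changes by

$$\Delta=-\frac{(\phi^+-\phi)(\mu(\theta))}{R(\theta^+)}.\tag{5}$$

We call $\Delta$ the *break* caused by the update.

### 2.2 The $\epsilon$-Greedy Iterated Least-Squares Algorithm

Firm $m$ knows $c_m$, $\gamma_m$ and $\rho$. It observes prices and its own quantities. It starts from a policy $\theta_m^{(0)}$ and updates at dates $T_{m,1}<T_{m,2}<\cdots$, with $T_{m,0}=0$.

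**Exploration.** In its $k$-th epoch $[T_{m,k-1},T_{m,k})$, the firm produces

$$q^m_t=\phi^{(k-1)}_m(p_t)/\beta+\bar\alpha_m\alpha_kv^m_t,\qquad \alpha_k=(\tau\lambda^k)^{-\nu}.$$

Here $\bar\alpha_m>0$, $\tau\ge1$, $\lambda\in(1,3]$ and $\nu\in(0,1/4]$. These ranges include doubling epochs and the single-agent optimal rate $\nu=1/4$. The sequences $\omega,v^1,\dots,v^M$ are independent. Each is i.i.d. and sub-Gaussian, with mean zero and variance one.

**Estimation and update.** At $T_{m,k}$ the firm regresses $p_{t+1}$ on $(1,p_t,q^m_t)$. It uses the data of the epoch just ended and a fixed ridge penalty. It then adopts the policy $\theta_m^{(k)}$ that is optimal for the fitted model.

This is the algorithm of CGZ, with exploration tied to the nominal rather than the realized epoch length. They also bound the offsets and specify a fallback for ill-posed estimates. If the offset bound is large enough, no constraint or fallback is active on the events used in our proofs. Off those events, any rule that respects $|x_m|\le\beta_m$ may be used.

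**Published output.** In the *disclosure variant* of CGZ, firms also observe $Q_t=\sum_jq_t^j$. Firm $m$ regresses $p_{t+1}$ on $(1,p_t,Q_t)$ and $Q_t-q^m_t$ on $(1,p_t)$. It substitutes the second fit into the first and optimizes.

**Calendars.** The *common calendar* is $T_{m,k}=\lceil\tau\lambda^k\rceil$. *Staggered calendars* are

$$T_{m,k}=\lceil\tau\lambda^{k+\xi_{m,k}}\rceil,$$

where $\xi_{m,k}$ is uniform on an interval $I_m$. The $\xi_{m,k}$ are independent of each other and of the noise. The intervals $I_1,\dots,I_M\subset[0,1)$ are closed, disjoint and of positive length. They may be arbitrarily short and arbitrarily close together. Each firm thus has its own base epoch length and a small proportional timing error.

The total noise level in epoch $k$ is of order

$$\sigma_k=\sigma+\alpha_k.$$

## 3 The Nash Equilibrium and the Unit-Root Profile

We first describe optimal policies. Define

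$$Y_m(A)=\frac{\beta_m(1-\rho A)}{1-\rho A+\beta_m},\qquad \ell_m=\max\Big\{\beta_m,\ \frac{3\beta_m^2}{(1-\rho\bar A+\beta_m)^2}\Big\}.\tag{6}$$

**Lemma 1.** *Let Assumption 1 hold. Suppose firm $m$ believes that $p_{t+1}=f(p_t)-\beta q_t^m+\text{noise}$, where $f$ is affine with slope $A$ and $|A|\le1+\beta_m$. There is an analytic function $G_m$ such that the optimal policy is*

$$\phi(p)=\big(1-G_m(A)\big)Y_m(A)(p-c_m)+G_m(A)\big(f(p)-p\big).\tag{7}$$

*Write $X_m(A)=(1-G_m(A))Y_m(A)+G_m(A)(A-1)$ for its slope. On this range of $A$:*

*(a) $Y_m$ is concave, $Y_m'<0$, and $\frac23\beta_m\le Y_m<\beta_m$.*

*(b) $X_m$ has the sign of $A$, $|X_m|<\beta_m$, $-\frac23\le X_m'\le\beta_m$, and $|G_m|\le\frac14$.*

*(c) If $A-X_m(A)>1$, then $X_m(A)\ge\beta_m/2$.*

*(d) If $|A|\le\bar A$, then $|X_m'(A)|$ and $|G_m(A)|$ are at most $\ell_m$.*

The true best response of firm $m$ corresponds to $f(p)=sp+(1-s)a-\sum_{j\ne m}\phi_j(p)$. Let $\Psi$ be the joint best-response map. Its fixed points are the feedback Nash equilibria. We use the next assumption only to compare the two calendars.

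**Assumption 2.** $\sum_{m\ne j}\ell_m<1$ for every $j$.

Assumption 1 gives $\ell_m<1/3$, so Assumption 2 is automatic when $M\le4$. Both assumptions hold in Section 1.1 and in the high-stickiness duopoly of CGZ.

**Lemma 2.** *Under Assumptions 1 and 2, $\Psi$ has a unique fixed point $\theta^N$. In a suitable norm, $\Psi$ shrinks the distance to $\theta^N$ by a fixed factor less than one.*

This is the global stability property on which the theorem of CGZ rests.

Now suppose a firm believes that the price is a random walk under its current policy $\phi$. Then $f(p)=p+\phi(p)$, and by (7) its next policy is

$$U^0_m(x,g)=\big(X_m(1+x),\ G_m(1+x)\,g\big).\tag{8}$$

By Lemma 1(b), the iterates of $U_m^0$ converge to a unique fixed point $\theta_m^u=(x_m^u,0)$, with $0<x_m^u<\beta_m$. We call it the *unit-root policy*. Put $A_m^u=1+x^u_m$. The formula for $X_m$ shows that $x_m^u=Y_m(A_m^u)$. Thus $x_m^u$ is the root in $(0,\beta_m)$ of

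$$(\beta_m-x)(1-\rho-\rho x)=\beta_mx.\tag{9}$$

The Jacobian of $U^0_m$ at $\theta_m^u$ is diagonal, with entries $r_m'=X_m'(A^u_m)$ and $r_m''=G_m(A^u_m)$. Put $r_m=\max\{|r_m'|,|r_m''|\}\le2/3$. We call the market *generic* if the $2M$ numbers $|r'_m|,|r''_m|$ are nonzero and distinct.

**Lemma 3.** *Given the other parameters, the market is generic for Lebesgue-almost every $(\gamma_1,\dots,\gamma_M)$ satisfying Assumption 1.*

**Definition 1.** In a generic market, let $m^\dagger$ be the firm with the largest $r_m$. In the *unit-root profile* $\theta^\dagger$, every firm $m\ne m^\dagger$ plays $\theta_m^u$, and firm $m^\dagger$ plays its true best response.

## 4 Main Convergence Result

**Theorem 1.** *Let the market be generic and satisfy Assumption 1. For Lebesgue-almost every initial profile $\theta^{(0)}$ and every initial price, there are $c,C>0$ and $\zeta\in(0,1)$ such that the following hold for all $\sigma\in[0,c]$ and $\tau\ge1$.*

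*(a) On staggered calendars, for every $1\le K\le\infty$, with probability at least $1-C(\tau^{-c}+K\sigma^c)$,*

$$\|\theta^{(k)}-\theta^\dagger\|\le C\sigma_k^{1/3}\qquad\text{for all }k\text{ with }\ C\log(1/\sigma_0)\le k\le K.$$

*Here $K\sigma^c$ is read as zero when $\sigma=0$.*

*(b) On the common calendar, if Assumption 2 also holds, then with probability at least $1-C\tau^{-c}$,*

$$\|\theta^{(k)}-\theta^N\|\le C(\zeta^k+\sigma)\qquad\text{for all }k.$$

*In both cases, each firm's estimate of its price impact $\beta$ at these updates has error at most $C\sigma_k^{1.9}$. All statements also hold for the disclosure variant.*

Part (b) is a version of the CGZ theorem that is uniform in small $\sigma$, and we include it for comparison. Part (a) has two consequences.

1. **No demand shocks.** Take $\sigma=0$ and $K=\infty$. With probability at least $1-C\tau^{-c}$, play converges to $\theta^\dagger$, at rate $t^{-\nu/3}$ in calendar time.

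2. **Small demand shocks.** Take $K=\lceil\sigma^{-c/2}\rceil$. With probability at least $1-C(\tau^{-c}+2\sigma^{c/2})$, play reaches a small neighborhood of $\theta^\dagger$ and stays there until date $\tau\lambda^K$. This date is exponential in a power of $1/\sigma$. On the common calendar, play is within $O(\sigma)$ of equilibrium by a date that is polynomial in $1/\sigma$.

The profile $\theta^\dagger$ is never a Nash equilibrium. To see this, let $\mu=\mu(\theta^\dagger)$, which exceeds $c_{\max}$ by Lemma 7. If a firm $m\ne m^\dagger$ were best responding, evaluating (7) at $p=\mu$ would give $\phi_m(\mu)=Y_m(A)(\mu-c_m)$, with the true slope $A<1$. It supplies $Y_m(A_m^u)(\mu-c_m)$ instead, which is strictly less.

Theorem 1 is a small-noise result, and we have not optimized its exponents. For fixed $\sigma>0$ it makes no claim beyond the stated horizon. It excludes exactly equal $\gamma_m$, but it covers almost every small perturbation of that case.

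## 5 Application: Market Outcomes

We compare steady-state prices and per-period profits at $\theta^\dagger$ and $\theta^N$, without noise. We state the comparison for identical firms, for which the choice of $m^\dagger$ is immaterial. Given $m^\dagger$, both profiles are continuous in the parameters. The strict inequalities below therefore hold in all nearby markets, and Theorem 1 applies to almost all of them.

Let $\gamma_m=1$ and $c_m=c$. At either profile, let $A_m$ be the slope of $f$ that firm $m$ perceives. Then $\phi_m(\mu)=Y(A_m)(\mu-c)$ by (7), so the price and the profits are

$$\mu-c=\frac{a-c}{1+\sum_mY(A_m)/(1-s)},\qquad \pi_m=\frac{(\mu-c)^2}{2}\Big[1-\Big(1-\frac{Y(A_m)}{\beta}\Big)^2\Big].\tag{10}$$

At $\theta^N$, every $A_m$ equals the solution of $A^N=s-(M-1)X(A^N)$. At $\theta^\dagger$, one firm has $A^\circ=s-(M-1)x^u$ and the others have $A^u$.

**Proposition 1.** *Consider identical firms with $a>c$.*

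*(a) Under Assumptions 1 and 2, $\mu(\theta^\dagger)>\mu(\theta^N)$.*

*(b) Suppose that*

$$\frac{2(M-1)}{1-s}>\frac1{1-\rho}+\frac1{1-\rho s}.$$

*For all small $b$, both assumptions hold and every firm earns strictly more at $\theta^\dagger$ than at $\theta^N$.*

*(c) Fix $s$ and $B\in(0,\frac25]$. Let $b=B/M$ and $1-\rho=\big(\frac1B+\frac1{1+B}\big)\beta$. Both assumptions hold for large $M$, and as $M\to\infty$,*

$$\mu(\theta^N)\to c+\frac{a-c}{1+B},\qquad \mu(\theta^\dagger)\to c+\frac{(1+B)(a-c)}{1+2B}.$$

*The first limit is the price under price taking. The second is the price that maximizes joint steady-state profit.*

Part (b) includes duopolies with $s\ge\rho$. Part (c) shows that the retraining calendar can account for the whole difference between perfect competition and monopoly.

## 6 Sketched Proof of Theorem 1

**Step 1: What least squares estimates.** Let $\Lambda$ be the variance of the mean price across a firm's sample, divided by the variance of the price around that mean. The regression identifies $\beta$, but it replaces the mean reversion $R$ by approximately $R/(1+\Lambda)$. On the common calendar $\Lambda=0$, so updates are best responses. If a rival's break is much larger than $\sigma_k$, the update is close to (8).

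**Step 2: Breaks do not cancel.** The ratio $\Lambda$ depends on the date at which the firm ends its sample. The timing error therefore makes the firm's own break unlikely to be much smaller than $\min\{\Lambda,1/\Lambda\}$.

**Step 3: One firm separates.** At first, all firms follow (8), and their breaks shrink like $r_m^k$. Firm $m^\dagger$ causes the largest breaks, so it observes the smallest ones and is the first to detect mean reversion. Its reaction causes larger breaks, which keep the other firms from detecting it.

**Step 4: The configuration sustains itself.** Suppose the other firms' breaks have size $H\ll\sigma_k$. Then firm $m^\dagger$ nearly best responds, and its breaks have size about $H^2/\sigma_k^2$. These give the other firms a fitted mean reversion, and hence breaks, of size about $\sigma_k^6/H^4$. The two effects balance at $H=\sigma_k^{6/5}$. At this balance the breaks of firm $m^\dagger$ have size $\sigma_k^{2/5}$, which is small but far above the noise. The balance need not be stable, so we prove that the process stays within a small power of $\sigma_k$ of it.

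## 7 Conclusion

Whether opponent-unaware least-squares learners reach a Nash equilibrium can depend on whether they retrain together. On staggered calendars, their updates create a spurious unit root that sustains an explicit outcome with restricted output. This requires no correlated experiments and no error in the estimated price impact, so an audit of those two features would not detect it.

Three questions remain open. The first is the behavior beyond the exponential horizon when $\sigma>0$ is fixed. The second is the case of exactly equal cost curvatures. The third concerns vector states, where breaks may create unit roots only in some directions.

## Appendix A Proof of Theorem 1

We may assume that $\sigma_0$ is as small as needed, by decreasing $c$ and increasing $C$. The symbol $o(1)$ denotes a quantity that tends to zero with $\sigma_0$, uniformly in $k$. Since $\lambda\le3$ and $\nu\le1/4$,

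$$3^{-1/4}\sigma_k\le\sigma_{k+1}\le\sigma_k.\tag{A.1}$$

### A.1 What Least Squares Estimates

Consider the $k$-th epoch of firm $m$. The rivals' updates cut it into at most $M$ segments, each of length $\asymp N:=\tau\lambda^k$. Let $w_i\asymp1$ be the fraction of the epoch in segment $i$, computed without rounding the dates. Let $R_i$ and $\mu_i$ be the values of (4) on that segment. Let $V_i\asymp\sigma_k^2$ be the corresponding stationary variance of the price, including the effect of exploration. Define

$$\bar\mu=\sum_iw_i\mu_i,\qquad D=\sum_iw_i(\mu_i-\bar\mu)^2,\qquad V=\sum_iw_iV_i,$$

$$\Lambda=\frac DV,\qquad u=\frac{\sum_iw_iV_iR_i}{D+V}.$$

Because the weights are bounded below,

$$\Lambda\asymp\sigma_k^{-2}\max\{\Delta^2:\Delta\text{ is a break inside the epoch}\},\qquad u\asymp\frac1{1+\Lambda}.\tag{A.2}$$

Let $\phi$ be the firm's policy during the epoch, with parameters $(x,g)$, and put

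$$f(p)=\phi(p)+p-u(p-\bar\mu).\tag{A.3}$$

Since $0\le u\le\max_iR_i$, the slope $1+x-u$ of $f$ lies in $[-\bar A,1+\beta_m]$.

**Lemma 4.** *Fix $\bar g<\infty$. Outside an event of probability $O(\alpha_k^{1/5})$, the following holds whenever all offsets used before $T_{m,k}$ are at most $\bar g$ in modulus. The fitted coefficients are within $O(\sigma_k^{1.9})$ of those of $f(p)-\beta q$, and*

$$\theta_m^{(k)}=\Big(X_m(1+x-u),\ G_m(1+x-u)\big[g+u(\bar\mu-c_m)\big]\Big)+O(\sigma_k^{1.9}).\tag{A.4}$$

*The same is true for the disclosure variant.*

*Proof.* Condition on the calendar. Since $|1-R|\le\bar A<1$, the price has bounded fourth moments as long as the offsets stay within $\bar g$. On segment $i$, put

$$\eta_t=\big(1,\ (p_t-\mu_i)/\sqrt{V_i},\ \omega_t,\ v^1_t,\dots,v^M_t\big)^\top.$$

Given the past at the start of the segment, $p_t-\mu_i$ is a stable autoregression plus a geometrically decaying transient. Hence the segment average of $\eta_t\eta_t^\top$ differs from the identity by $O(N^{-1/2}+(N\sigma_k^2)^{-1})$ in $L^2$. The second term accounts for the transient. As $N\ge\alpha_k^{-4}$, this bound is $O(\alpha_k^2)$.

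By Chebyshev's inequality, outside an event of probability $O(\alpha_k^{1/5})$, the difference is at most $\delta:=\alpha_k^{1.9}$ on every segment. The rest of the proof is deterministic. Rounding changes the weights by $O(1/N)=O(\delta)$.

Define normalized regressors and a residual:

$$z_t=\big(1,\ (p_t-\bar\mu)/\sqrt{D+V},\ v_t^m\big)^\top,\qquad \omega_t'=p_{t+1}-f(p_t)+\beta q_t^m.$$

On segment $i$,

$$\omega_t'=u(p_t-\bar\mu)-R_i(p_t-\mu_i)+\sigma\omega_t-\beta\cdot(\text{the rivals' exploration at }t).$$

We have $u|\mu_i-\bar\mu|\lesssim V\sqrt D/(D+V)\lesssim\sigma_k$. So on each segment, $z_t$ and $\omega'_t/\sigma_k$ are linear functions of $\eta_t$ with bounded coefficients.

Suppose the segment averages of $\eta_t\eta_t^\top$ were exactly the identity. Then the epoch average of $z_tz_t^\top$ would be the identity. The epoch average of $z_t\omega'_t$ would vanish, because $\sum_i w_i(\mu_i-\bar\mu)=0$ and $u(D+V)=\sum_i w_iV_iR_i$. The actual averages are therefore $I+O(\delta)$ and $O(\sigma_k\delta)$. The least-squares coefficients of $\omega'_t$ on $z_t$ are $O(\sigma_k\delta)$.

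The matrix taking $(1,p_t,q_t^m)$ to $z_t$ has norm $O(1/\alpha_k)$. The coefficient error in the original coordinates is thus $O(\sigma_k\alpha_k^{0.9})$. In those coordinates the Gram matrix has least eigenvalue $\gtrsim N\alpha_k^2\ge\alpha_k^{-2}$, so the ridge penalty adds $O(\alpha_k^2)$. Both errors are $O(\sigma_k^{1.9})$. The optimal policy is analytic in the fitted coefficients (Appendix B.1), and (A.4) follows from (7).

In the disclosure variant, the first regression is correctly specified, with residual $\sigma\omega_t$. On segment $i$ its regressors equal $P_i\eta_t$, where $P_iP_i^\top\succeq c\alpha_k^2I$ and $P_i$ gives no weight to $\omega_t$. Normalize them by $(\sum_i w_iP_iP_i^\top)^{-1/2}$. The argument above recovers the coefficients of (1) up to $O(\sigma_k^{1.9})$. For the second regression, use the identity

$$\beta(Q_t-q_t^m)=sp_t+(1-s)a-f(p_t)+(\sigma\omega_t-\omega'_t)$$

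and the first two coordinates of $z_t$. The same argument recovers $sp+(1-s)a-f(p)$. Substitution gives $f(p)-\beta q$, with the same error. ∎

### A.2 A Lower Bound on Breaks

Let $R$ and $\mu$ be the values of (4) on the last segment. Let $d$ be the largest distance between two profiles used in the epoch. Put

$$\hat A=1+x-\frac R{1+\Lambda},\qquad h(\Lambda)=\frac\Lambda{(1+\Lambda)^2}.$$

We have $|u-R/(1+\Lambda)|\lesssim du$ and $|\mu-\bar\mu|\lesssim d$. When (A.4) holds, inserting (A.3) into (7) therefore gives

$$(\phi^+-\phi)(\mu)=\big(1-G_m(\hat A)\big)\big[Y_m(\hat A)(\mu-c_m)-\phi(\mu)\big]+O(du+\sigma_k^{1.9}).\tag{A.5}$$

**Lemma 5.** *Consider staggered calendars, and let $L\ge1$. Outside an event of probability $O(L^{-1/2})$, the following holds. If (A.4) holds with bounded offsets, and $\mu-c_m$ exceeds a fixed positive constant, then the break caused by the update satisfies*

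$$|\Delta|\ge c\,h(\Lambda)/L-C(du+\sigma_k^{1.9}).\tag{A.6}$$

*Proof.* If the epoch has one segment, then $h(\Lambda)=0$. Otherwise, condition on the history up to the start of the last segment. This history is independent of $\xi_{m,k}$. It fixes $\phi$, all the $R_i,\mu_i,V_i$, and the relative weights of the earlier segments. The weight $w$ of the last segment has a bounded density on a fixed compact subset of $(0,1)$.

Let $D_0$ and $V_0$ be the analogues of $D$ and $V$ for the earlier segments. Let $D_1$ be the squared difference between their average mean price and $\mu$. Let $V_*$ be the variance on the last segment. Then

$$\Lambda(w)=\frac{(1-w)(D_0+wD_1)}{(1-w)V_0+wV_*}\asymp\bar\Lambda:=\frac{D_0+D_1}{\sigma_k^2}.$$

We may assume $\bar\Lambda>0$ and $\mu>c_m$. Call $w$ *bad* if

$$\Big|Y_m(\hat A)-\frac{\phi(\mu)}{\mu-c_m}\Big|<\frac{h(\Lambda(w))}{L}.$$

If $w$ is not bad, (A.6) follows from (5) and (A.5).

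Both $R$ and $|Y_m'|$ are bounded away from zero. So for two bad points $w$ and $w'$, the values of $1/(1+\Lambda)$ differ by $O(h(\bar\Lambda)/L)$. This means that $|\Lambda(w)-\Lambda(w')|\lesssim\bar\Lambda/L$. Fix a bad point $w'$ and consider the polynomial

$$\Pi(w)=\frac{(1-w)(D_0+wD_1)-\Lambda(w')\big[(1-w)V_0+wV_*\big]}{D_0+D_1}.$$

It has degree at most two, it is $O(1/L)$ on the bad set, and $|\Pi(1)|\ge c$. If the bad set has measure $l>0$, it contains three points at mutual distances at least $l/3$. Lagrange interpolation at these points gives $c\le|\Pi(1)|\lesssim1/(Ll^2)$. Hence $l\lesssim L^{-1/2}$. ∎

### A.3 Two Deterministic Lemmas

On staggered calendars, firms update in a fixed cyclic order. Define the *reference path* $\bar\theta$ as follows. It starts at $\theta^{(0)}$. The first update of the first mover is a true best response. Every other update applies (8).

**Lemma 6.** *For almost every $\theta^{(0)}$, the reference path has the following properties for every $m$.*

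*(a) The sequences $(\bar x_m^{(k)}-x^u_m)/(r_m')^k$ and $\bar g_m^{(k)}/(r_m'')^k$ have finite nonzero limits.*

*(b) The $k$-th break of firm $m$ has modulus $\asymp r_m^k$ for all $k\ge1$.*

*Proof.* We first show that for almost every $\theta^{(0)}$, all the breaks and all the numbers $\bar x_m^{(k)}-x_m^u$ and $\bar g_m^{(k)}$ are nonzero. Each is analytic in $\theta^{(0)}$ on the connected set $\prod_m\big((-\beta_m,\beta_m)\times\mathbb R\big)$. It suffices to show that none vanishes identically.

The slopes are compositions of nonconstant analytic functions. The offsets are products of analytic factors that do not vanish identically. If $m$ is not the first mover, all its breaks are nonzero when $x_m^{(0)}=x_m^u$ and $g_m^{(0)}\ne0$.

Now let $m$ be the first mover. Its first break is a nonconstant function of $g^{(0)}_m$. For its $k$-th break, $k\ge2$, choose initial slopes with $\bar x_m^{(k-1)}\ne x_m^u$, so that this update changes the slope. Put

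$$Z(x)=(1-s)(a-c_m)+\sum_{j\ne m}x_j(c_j-c_m).$$

By Assumption 1(i) and (iii), $Z(x)$ always lies between $\frac12$ and $\frac32$ times $(1-s)(a-c_m)$. Give one rival the initial offset $Z(x^{(0)})$, and give the other rivals offset zero. By (7), the offset of firm $m$ is then zero from its first update on.

Just before the $k$-th update of firm $m$, we have $R(\mu-c_m)=Z(x)-\sum_jg_j$. The one nonzero offset has by then shrunk by a factor of at least four, so $\mu>c_m$. By (5), the break is nonzero.

For (a), note that the successive ratios of the two coordinates are nonzero and converge geometrically to $r_m'$ and $r_m''$. For (b), note that the mean price converges to $\mu(\theta^u)$. This is an average of $a$ and the $c_j$ with weight above $1/2$ on $a$, so it exceeds $c_{\max}$. As $|r'_m|\ne|r_m''|$, exactly one of the two coordinates dominates in (5). This gives (b) for large $k$, and the earlier breaks are nonzero. ∎

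From now on, label the firms so that $r_1>r_2>\cdots>r_M$. Thus $m^\dagger=1$. We call the other firms *followers*. Put $S=1-s+\sum_{j\ne1}x_j^u$, which exceeds $\beta_1$, and put $A^\circ=1-S$. For $A\in[A^\circ,1+\beta_1]$, define

$$P(A)=\frac{(1-s)a+\sum_{j\ne1}x^u_jc_j+Y_1(A)c_1}{S+Y_1(A)},\qquad J(A)=G_1(A)\frac{A-A^\circ}{S+X_1(A)},$$

$$F_A(\mu)=P(A)+J(A)\big(\mu-P(A)\big).$$

By (4) and (7), $\mu(\theta^u)=P(A^u_1)$ and $\mu(\theta^\dagger)=P(A^\circ)$. The slope of $\theta_1^\dagger$ is $X_1(A^\circ)$.

**Lemma 7.** *(a) We have $P'>0$. There is a compact interval $\mathcal I\subset(c_{\max},\infty)$ such that all the values $P(A)$ and $F_A(\mu)$, for $\mu\in\mathcal I$, lie in a fixed compact subset of its interior.*

*(b) Suppose that (A.4) holds with bounded offsets at an update of firm 1, and that all followers were within $e$ of their unit-root policies during the epoch. Let $\mu$ be the mean price just before the update. Up to errors $O(e+\sigma_k^{1.9})$, the new slope is $X_1(A)$ and the new mean price is $F_A(\mu)$, where*

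$$A=A^\circ+(S+x)\frac{\Lambda}{1+\Lambda}.$$

*Proof.* (a) Let $P_-$ and $P_+$ be the values of $P$ with $Y_1$ replaced by $\beta_1$ and by $\frac23\beta_1$. Each is an average of $a$ and the $c_j$ with weight above $1/2$ on $a$. Both therefore exceed $(a+c_{\min})/2>c_1$. So $P(A)-c_1$ is a positive constant divided by $S+Y_1(A)$. It follows that $P'>0$ and $P_-\le P\le P_+$. Since $S>\beta_1$, we also have $W:=P_+-P_-\le(P_--c_1)/5$.

Next, $A-A^\circ=S+A-1$. If $A-X_1(A)\le1$, this is at most $S+X_1(A)$. Otherwise, Lemma 1(c) bounds the ratio in $J$ by $(S+\beta_1)/(S+\beta_1/2)\le4/3$. In both cases $|J|\le1/3$.

Take $\mathcal I=[P_--W,P_++W]$. For $\mu\in\mathcal I$ we have $|F_A(\mu)-P(A)|\le2W/3$. Finally,

$$\min\mathcal I\ge\tfrac45P_-+\tfrac15c_1\ge c_{\min}+\tfrac25(a-c_{\min})>c_{\max}.$$

(b) Here $d\lesssim e$ and $R=S+x+O(e)$, so $\hat A=A+O(e)$. The claim on the slope follows from (A.4). By (4), the bracket in (A.5) equals $(S+Y_1(A))(\mu-P(A))+O(e)$. Now apply (5) and the identity

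$$S+X_1-(1-G_1)(S+Y_1)=G_1\cdot(A-A^\circ).\qquad∎$$

### A.4 Proof of Theorem 1(a)

Fix an initial profile as in Lemma 6. Shift each follower's update index by at most one, so that its $k$-th update falls between updates $k$ and $k+1$ of firm 1. By (A.1), this changes only constants. Write $\Delta_{m,k}$ and $u_{m,k}$ for the break and the value of $u$ at update $k$ of firm $m$. Write $\Lambda_k$ for the value of $\Lambda$ at update $k$ of firm 1. Put $H_k=\max_{m\ne1}|\Delta_{m,k}|$.

After its first epoch, every epoch of a firm contains exactly one update of each rival. For those epochs, (A.2) gives

$$\Lambda_k\asymp H_{k-1}^2/\sigma_k^2,\qquad u_{m,k}\lesssim\sigma_k^2/\Delta_{1,k}^2\quad(m\ne1).\tag{A.7}$$

Define $\vartheta>0$ by $r_2/r_1=r_2^\vartheta$, and set

$$\varepsilon=\min\{1/400,\ \vartheta/8\},\qquad L_k=\sigma_k^{-\varepsilon}.$$

Let $\bar g$ exceed all the offsets allowed by the induction claims below. Such a constant exists because the offset of firm 1 is determined by the mean price and the other policy parameters.

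We work outside the exceptional events of Lemmas 4 and 5, with $L=L_k$, for all updates with $k\le K+1$. Their total probability is at most

$$C\sum_{k\le K+1}L_k^{-1/2}\lesssim\tau^{-\nu\varepsilon/2}+K\sigma^{\varepsilon/2}.$$

We may assume that this sum is as small as needed, since otherwise the claim is vacuous. The remaining argument is deterministic.

**Step 1: Two thresholds.** Define

$$k_1=\min\{k:\ r_1^kr_2^{2k}\le\sigma_k^2L_k\},\qquad k_2=\min\{k:\ r_2^k\le\sigma_k^{6/5}L_k\}.$$

By (A.1) and $r_m\le2/3$, the inequality defining $k_1$ holds for all $k\ge k_1$. At each step, the ratio $r_2^k/(\sigma_k^{6/5}L_k)$ is multiplied by a factor between $r_2$ and $\frac23\,3^{3/10}<0.93$. Hence $k_2\lesssim\log(1/\sigma_0)$. For $k<k_1$ we have $r_2^k\ge\sigma_k$, so this ratio is still large. Thus both $k_1$ and $k_2-k_1$ tend to infinity as $\sigma_0\to0$.

**Step 2: The followers track the reference path until $k_2$.** Fix a small constant $\delta_0>0$. We prove the following claims by induction over the updates with $k<k_2$, taken in order of time.

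- (A1) $\|\theta_m^{(k)}-\bar\theta^{(k)}_m\|\le\delta_0r_2^k$ for $m\ne1$.
- (A2) $\|\theta_1^{(k)}-\bar\theta^{(k)}_1\|\le\delta_0r_1^k$ for $k<k_1$.
- (A3) From just before update $k_1$ of firm 1, the mean price lies in $\mathcal I$.

The first mover's first epoch has one segment. There (A.3) is the true law, so the update is a best response up to $O(\sigma_0^{1.9})$. The first epoch of every other firm contains the resulting break, which is of order one. For these epochs $u\lesssim\sigma_0^2$. All first updates are therefore within $O(\sigma_0^{1.9})$ of the reference path.

If $\delta_0$ is small enough, the claims imply

$$H_k\asymp|\Delta_{2,k}|\asymp r_2^k,\qquad\text{and}\qquad|\Delta_{1,k}|\asymp r_1^k\ \text{ for }k<k_1.\tag{A.8}$$

For $k<k_1$, this holds because the numerator in (5) differs from its reference value by $O(\delta_0r_m^k)$ for $m=1,2$. For $k\ge k_1$, claim (A3) gives $\mu-c_2\asymp1$, and one coordinate of firm 2's policy change dominates the other by Lemma 6(a). The upper bound on $H_k$ follows from (A1). In particular, $\Lambda_k\asymp r_2^{2k}/\sigma_k^2$.

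Suppose $k<k_1$. Then (A.2), (A.7), (A.8) and the definition of $k_1$ give

$$u_{1,k}\lesssim\frac{\sigma_k^2}{r_2^{2k}}\le\frac{r_1^k}{L_k},\qquad u_{m,k}\lesssim\frac{\sigma_k^2}{r_1^{2k}}\le\frac{r_2^k}{L_k}\quad(m\ne1).$$

Suppose $k_1\le k<k_2$. Then $r_2^{3k}\le\sigma_k^2L_k$, so $\sigma_k^{6/5}L_k<r_2^k\le\sigma_k^{1/2}$. At the update of firm 1 we have $d\lesssim r_2^k$. Therefore

$$h(\Lambda_k)\gtrsim\sigma_k,\qquad \frac{d\,u_{1,k}}{h(\Lambda_k)}\lesssim d+\frac d{\Lambda_k}\lesssim\sigma_k^{1/2}.$$

The error terms in (A.6) are negligible, and $|\Delta_{1,k}|\gtrsim h(\Lambda_k)/L_k$. For a follower, (A.7) now gives

$$u_{m,k}\lesssim L_k^2\Big(\frac{r_2^{4k}}{\sigma_k^2}+\frac{\sigma_k^6}{r_2^{4k}}\Big)\le r_2^k\Big(L_k^3\,(r_2/r_1)^k+L_k^{-3}\Big)\lesssim\frac{r_2^k}{L_k}.$$

The middle inequality uses the definitions of $k_1$ and $k_2$. The last one uses $(r_2/r_1)^k\le\sigma_k^{\vartheta/2}\le L_k^{-4}$.

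In both ranges $\sigma_k^{1.9}\le r_2^k/L_k$. So for a follower, (A.4) reads

$$\theta_m^{(k)}=U_m^0(\theta_m^{(k-1)})+O(r_2^k/L_k).$$

Both $\theta_m^{(k-1)}$ and $\bar\theta_m^{(k-1)}$ are within $O(r_2^k)$ of $\theta_m^u$. Between them, $U_m^0$ has Lipschitz constant at most $r_2+Cr_2^k$. Since $\prod_k(1+Cr_2^{k-1})<\infty$, iteration yields

$$r_2^{-k}\|\theta_m^{(k)}-\bar\theta_m^{(k)}\|\le C\sum_{j\le k}L_j^{-1}\le\delta_0.$$

This proves (A1). The same argument with $r_1$ in place of $r_2$ proves (A2).

Just before update $k_1$ of firm 1, the mean price is $P(A_1^u)+o(1)$. By Lemma 7, each subsequent update of firm 1 leaves it at a fixed distance from the boundary of $\mathcal I$. The followers' updates in between move it by $o(1)$. This proves (A3).

**Step 3: The followers stay near their unit-root policies.** Put $e_k=\sigma_k^{6/5}$ and $E_k=e_kL_k^{11}$. For $k_2-8\le k\le K+1$, we prove by induction that the mean price stays in $\mathcal I$ and that the following claims hold.

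- (B1) $\|\theta_m^{(k)}-\theta_m^u\|\le E_k$ and $u_{m,k}\le E_k$ for $m\ne1$.
- (B2) $\max\{H_k,H_{k-1}\}\ge e_kL_k^{-2}$.

For $k_2-8\le k<k_2$ we have $r_2^k\asymp e_kL_k$, and the claims follow from Step 2. Let $k\ge k_2$, and assume the claims at all earlier indices. By (A.1), the values of $\sigma_j,L_j,e_j,E_j$ for $k-8\le j\le k$ are comparable to their values at $k$.

Let $\mu_j$ now denote the mean price just after update $j$ of firm 1. For $k-3\le j\le k$, (A.7) and (B1) give $\Lambda_j\lesssim\sigma_k^{2/5}L_k^{22}=o(1)$. In Lemma 7(b) we then have $A-A^\circ\asymp\Lambda_j$ and $|J(A)|\lesssim\Lambda_j$. Hence $|\mu_j-P(A^\circ)|\lesssim\Lambda_j+E_k$, and

$$\|\theta_1^{(j)}-\theta_1^\dagger\|\lesssim\sigma_k^{2/5}L_k^{22}.\tag{A.9}$$

Apply Lemma 7(b) again, for $j=k-1$ and $j=k$. The mean price before the update is now known to be $P(A^\circ)+o(1)$. So the term $J(A)(\mu-P(A))$ is $o(1)\Lambda_j$. Since $P'>0$,

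$$c\Lambda_j-CE_k\le\mu_j-P(A^\circ)\le C\Lambda_j+CE_k.$$

We also have $\Delta_{1,k}=\mu_k-\mu_{k-1}+O(E_k)$. Therefore

$$c\Lambda_{k-1}-C\Lambda_k-CE_k\le|\Delta_{1,k}|\le C(\Lambda_k+\Lambda_{k-1}+E_k).\tag{A.10}$$

Lemma 5 gives $\Lambda_k\lesssim L_k(|\Delta_{1,k}|+E_k)$. By the left side of (A.10), the same bound holds for $\Lambda_{k-1}$. On the other hand, (A.7) and (B2) at index $k-1$ give $\Lambda_k+\Lambda_{k-1}\gtrsim\sigma_k^{2/5}L_k^{-4}$. We conclude that

$$|\Delta_{1,k}|\gtrsim\sigma_k^{2/5}L_k^{-5}.$$

By (A.7), every follower has $u_{m,k}\lesssim e_kL_k^{10}=o(1)E_k$. By (A.4),

$$\|\theta_m^{(k)}-\theta_m^u\|\le(r_2+o(1))E_{k-1}+o(1)E_k\le\big(\tfrac23\,3^{3/10}+o(1)\big)E_k\le E_k.$$

This proves (B1). The mean price remains $P(A^\circ)+o(1)$, so it stays in $\mathcal I$.

**Step 4: The followers' breaks do not die out.** It remains to prove (B2). Fix a follower and drop its index. Consider its updates $j\in\{k-2,k-1,k\}$.

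By (A.9) and (B1), all profiles involved in these updates are within $O(\sigma_k^{2/5}L_k^{22})$ of $\theta^\dagger$. This distance times $E_k$ is $O(\sigma_k^{8/5}L_k^{33})=O(\sigma_k^{3/2})$, because $\varepsilon\le1/400$. Since $u_j$ is small, the follower's ratio $\Lambda$ is large and $h(\Lambda)\asymp u_j$. Lemma 5 therefore gives

$$u_j\lesssim L_k\big(|\Delta_j|+\sigma_k^{3/2}\big).\tag{A.11}$$

Put $y=\mu(\theta^\dagger)-c_m$, $\tilde x_j=x^{(j)}-x^u$ and $l_j=y\tilde x_j+g^{(j)}$. Linearizing (A.4) and (5) gives, up to errors $O(\sigma_k^{3/2})$,

$$\tilde x_j=r'(\tilde x_{j-1}-u_j),\qquad g^{(j)}=r''(g^{(j-1)}+yu_j),\qquad \Delta_j=-\frac{l_j-l_{j-1}}{R(\theta^\dagger)}.$$

For $j=k-1$ and $j=k$, the first two relations imply

$$l_j-(r'+r'')l_{j-1}+r'r''l_{j-2}=y(r''-r')u_j+O(\sigma_k^{3/2}).$$

Subtracting one of these equations from the other gives

$$\Delta_k-(r'+r'')\Delta_{k-1}+r'r''\Delta_{k-2}=O\big(u_k+u_{k-1}+\sigma_k^{3/2}\big).$$

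Genericity gives $r'r''\ne0$. Using (A.11) and taking the maximum over followers, we obtain

$$H_{k-2}\lesssim L_k\big(H_k+H_{k-1}+\sigma_k^{3/2}\big).\tag{A.12}$$

Suppose (B2) fails at $k$. Then (A.11) gives $u_{m,k}\lesssim e_k/L_k$ for every follower, and (A.12) gives $H_{k-2}\lesssim e_k/L_k$. By (A.7), $\Lambda_k+\Lambda_{k-1}\lesssim\sigma_k^{2/5}$. By (A.10), $|\Delta_{1,k}|\lesssim\sigma_k^{2/5}$.

All other breaks in a follower's epoch are $O(E_k)$, which is smaller. So (A.2) gives

$$u_{m,k}\gtrsim\sigma_k^2/\sigma_k^{4/5}=e_k.$$

As $L_k$ is large, this contradicts $u_{m,k}\lesssim e_k/L_k$. Thus (B2) holds, and the induction is complete.

For $k_2\le k\le K+1$, (B1) and (A.9) bound the distance to $\theta^\dagger$ by $C\sigma_k^{2/5-22\varepsilon}\le C\sigma_k^{1/3}$. Together with $k_2\lesssim\log(1/\sigma_0)$, this proves part (a). ∎

### A.5 Proof of Theorem 1(b)

On the common calendar each epoch has one segment. Then $u=R$ and $\bar\mu=\mu$, so (A.3) is the true law facing the firm. Outside an event of probability $O(\sum_k\alpha_k^{1/5})=O(\tau^{-\nu/5})$, Lemma 4 gives

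$$\theta^{(k)}=\Psi(\theta^{(k-1)})+O(\sigma_k^{1.9})$$

for as long as the offsets stay bounded. By Lemma 2 and induction, they do stay bounded. The stated estimate follows for any $\zeta<1$ that exceeds both $\lambda^{-\nu}$ and the contraction factor.

In both parts, the bound on the estimate of $\beta$ is contained in Lemma 4. The proofs use the regressions only through that lemma, so they cover the disclosure variant. ∎

## Appendix B Proofs for Sections 3 and 5

### B.1 Proof of Lemma 1

We use the following result of CGZ (Appendix B.2). Consider objective (2) with $\gamma=1$ and the perceived model $p_{t+1}=A_0+Ap_t-Bq_t+\text{noise}$, where $B>0$ and $\sqrt\rho|A|<1$. There is a unique affine policy that is optimal from every initial price. It does not depend on the noise variances, and its closed-loop slope $\kappa$ satisfies $\sqrt\rho|\kappa|<1$. Their explicit formulas for it are analytic in $(A_0,A,B)$.

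Replacing $q$ by $\gamma_mq$ reduces our problem to this one with $B=\beta_m$. In this proof, we write $\beta$ for $\beta_m$ and drop the index $m$.

Along a noiseless optimal path, put $n_t=p_{t+1}-c-q_t$. The first-order condition for $q_t$ is $n_t=\beta\sum_{j\ge0}(\rho A)^jq_{t+j}$. Hence

$$n_t=\phi(p_t)+\rho An_{t+1}.\tag{B.1}$$

Let $X=A-\kappa$ be the slope of $\phi$, and put $E=1-\rho A\kappa>0$. The quantity $n_t$ is affine in $p_t$, with slope $n'=\kappa-X/\beta$. Comparing slopes in (B.1) gives $n'E=X$. Therefore

$$X=\kappa Y(A\kappa),\qquad A=\kappa\big(1+Y(A\kappa)\big),\qquad n'=\frac{\kappa\beta}{E+\beta}.\tag{B.2}$$

Substituting $n_{t+1}=n_t+n'(p_{t+1}-p_t)$ into (B.1) gives

$$\phi(p_t)=Y(A)(p_t-c)+\chi\,(p_{t+1}-p_t),\qquad \chi=Y(A)-\frac{\rho A\kappa\beta^2}{(1-\rho A+\beta)(E+\beta)}.$$

Since $p_{t+1}=f(p_t)-\phi(p_t)$, this is (7) with $G=\chi/(1+\chi)$.

We turn to the bounds. By (B.2), $\kappa$ and $X$ have the sign of $A$, and $|\kappa|\le|A|$. Assumption 1(ii) gives $\beta<1/3$ and $\rho<1-3\beta$. For $|A|\le1+\beta$, it follows that $1-\rho A\ge2\beta$ and $\beta\le E\le1$. Part (a) now follows from $Y(A)=\beta-\beta^2/(1-\rho A+\beta)$.

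We also have $\beta/2\le Y(A\kappa)\le\beta/(1+\beta)$. With (B.2), this gives (c) and $|X|\le|A|\beta/(1+2\beta)<\beta$.

Put $\eta=-Y'(A\kappa)=\rho\beta^2/(E+\beta)^2$. Then $0\le\kappa^2\eta\le A\kappa\eta\le1/4$. Differentiating (B.2) gives

$$1-X'=\frac{d\kappa}{dA}=\frac{1+\kappa^2\eta}{1+Y(A\kappa)-A\kappa\eta}\in\Big[\frac1{1+\beta},\ \frac53\Big].$$

The fraction subtracted in $\chi$ lies in $[0,1/6]$. So $-1/6\le\chi\le\beta$, and $|G|\le1/4$. This proves (b).

For (d), let $|A|\le\bar A$ and put $t=\beta^2/(1-\rho\bar A+\beta)^2\le1/16$. Both $A\kappa\eta$ and the fraction in $\chi$ are at most $t$. So $X'$ and $G$ lie in $[-2t/(1-t),\beta]\subset[-3t,\beta]$. ∎

### B.2 Proof of Lemma 2

By (7), $\Psi_m(\theta)=(X_m(A_m),G_m(A_m)z_m)$, where

$$A_m=s-\sum_{j\ne m}x_j,\qquad z_m=(1-s)(a-c_m)+\sum_{j\ne m}\big(x_j(c_j-c_m)-g_j\big).$$

Let $\bar\ell=\max_j\sum_{m\ne j}\ell_m<1$. By Lemma 1(d), the map on slopes is an $\bar\ell$-contraction in the $\ell^1$ norm. For fixed slopes, so is the map on offsets. Hence there is a unique fixed point $\theta^N$.

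Let $g^+$ be the offsets of $\Psi(\theta)$. Writing $Gz-G^Nz^N=G(z-z^N)+(G-G^N)z^N$, we obtain

$$\|g^+-g^N\|_1\le\bar\ell\,\|g-g^N\|_1+C\|x-x^N\|_1.$$

The claim follows for the norm $C'\|x\|_1+\|g\|_1$ with $C'$ large. ∎

### B.3 Proof of Lemma 3

By the implicit function theorem, $r'_m$ and $r''_m$ are analytic functions of $\beta_m\in(0,(1-\rho)/3)$. The formulas of Appendix B.1 show that both equal $\beta_m+O(\beta_m^2)$ as $\beta_m\to0$. So they are nonconstant, and their sum is not identically zero.

Differentiate $X=(1-G)Y+G\cdot(A-1)$ at $A^u$, where $Y=A-1$. This gives $r_m'-r_m''=(1-G)Y'<0$. Each of the finitely many ways in which genericity can fail is therefore contained in the zero set of a nontrivial analytic function of $(\beta_1,\dots,\beta_M)$. Such a set is null. ∎

### B.4 Proof of Proposition 1

(a) We have $A^N<1<A^u$. By Lemma 1(b),

$$A^N-A^\circ=(M-1)\big(X(A^u)-X(A^N)\big)<(M-1)(A^u-A^N).$$

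The average perceived slope at $\theta^\dagger$ thus exceeds $A^N$. Since $Y$ is concave and strictly decreasing, $Y(A^\circ)+(M-1)Y(A^u)<MY(A^N)$. Now apply (10).

(b) Both assumptions hold for small $\beta$. Put $m_0=1/(1-\rho s)$ and $m_1=1/(1-\rho)>m_0$. As $\beta\to0$, the slopes $A^N$ and $A^\circ$ equal $s+O(\beta)$, and $A^u=1+O(\beta)$. So $1-Y/\beta$ equals $\beta m_0+O(\beta^2)$ at $A^N$ and $A^\circ$, and it equals $\beta m_1+O(\beta^2)$ at $A^u$. By (10), a firm with the unit-root policy has

$$\log\frac{\pi_m(\theta^\dagger)}{\pi_m(\theta^N)}=\beta^2(m_1-m_0)\Big[\frac{2(M-1)}{1-s}-m_1-m_0\Big]+O(\beta^3).$$

This is positive for small $\beta$. For firm $m^\dagger$, the same expansion holds without the terms $-m_1-m_0$.

(c) We have $M\beta=(1-s)B<1-s$ and $\frac1B+\frac1{1+B}>3$, so Assumption 1 holds. The number $\bar A<1$ does not depend on $M$. Hence $\ell_m=\beta$ for large $M$, which gives Assumption 2. For the same reason, $Y(A^N)/\beta\to1$.

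By (9), the ratio $x^u/\beta$ converges to the unique $h\in(0,1)$ with

$$(1-h)\Big(\frac1B+\frac1{1+B}-h\Big)=h,$$

which is $h=1/(1+B)$. Both limits now follow from (10).

Finally, if every firm produces $q$, the steady-state price is $p=a-Bq$. Price taking gives $p-c=q$, which yields the first limit. Maximizing $(a-Bq-c-q/2)q$ gives $q=(a-c)/(1+2B)$, which yields the second. ∎
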